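# Losing dissipation by matching velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity Matching (VM) learns an ordinary differential equation by regressing a vector field on the slopes of the chords that join consecutive observations, at random points of those chords. It is known to be consistent and to match the true Jacobian along the flow. We ask how much of the volume contraction of a dissipative system survives in its exact minimizer. For the true field, the long-time mean divergence is the sum $\lambda_1+\dots+\lambda_n$ of the Lyapunov exponents. We show that long trajectories remove the most negative exponent from this sum, however small the sampling step $h$. For nondegenerate limit cycles in any dimension, the learned mean divergence tends to $\lambda_1+\dots+\lambda_{n-1}$, and the loss begins at the training horizon $2\log(1/h)/|\lambda_n|$. For general attractors satisfying a rank condition we prove two-sided bounds, and we identify the limit as $\min\{0,\lambda_1+\dots+\lambda_{n-1}\}$ in dimension at most three. On the classical Lorenz attractor, the learned mean divergence tends to $-41/3$ if the step vanishes first, and to $0$ if the horizon grows first. On the Stuart–Landau oscillator the effect persists with finite data and bounded second derivatives: VM learns a point vortex.

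## 1 Introduction

### 1.1 Background and motivation

Simulation-free objectives allow continuous-time models to be trained without differentiating through a solver. In *Velocity Matching* (VM), proposed by Farenga and Manzoni (2026), consecutive observations are joined by a chord, and the model is fitted to its slope at a uniformly sampled point. These authors prove that the minimizer is $L^2$-consistent, and that the loss implicitly matches the action of the Jacobian on the flow direction. They leave an ergodic analysis of this mechanism open.

Attraction, however, is governed by the derivatives *across* the flow, and there the chords introduce a scale of their own. A chord of duration $h$ departs from the orbit by a distance of order $h^2$. Trajectories observed up to time $T$ are compressed into a layer whose thickness is exponentially small in $T$. Once this layer is the thinner of the two, the transverse spread of the training points comes from interpolation.

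This raises the question studied here: **how much dissipation does the VM minimizer retain?** Value estimates cannot settle it, since the minimizer stays uniformly within $O(h)$ of the true field at every horizon.

### 1.2 Main contributions and organization

We measure dissipation by the mean divergence $\mathcal D_{h,T}$ of the minimizer over the training distribution.

- In Section 2 we derive an exact identity that expresses $\mathcal D_{h,T}$ through the training density at the endpoints of the trajectories.
- In Section 3 we determine $\mathcal D_{h,T}$ for limit cycles, up to an error $O(\log T/T)$ that is uniform in $h$. We also solve the Stuart–Landau benchmark within a bounded hypothesis class.
- In Section 4 we treat general attractors, without assuming uniform hyperbolicity, and verify the hypotheses for the classical Lorenz system.

Section 5 discusses the scope of the results. Proofs are collected in Appendices A–C.

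### 1.3 Related work

**Interpolation-based training and Jacobian matching.** The closest work is Farenga and Manzoni (2026). Their guarantees concern values and derivatives along the flow, so they are compatible with our results. Hou et al. (2026) use spline interpolants, and Janvier and Meunier (2026) relate such training to Jacobian regularization. Park et al. (2024) and Kang et al. (2026) supervise Jacobians explicitly. To our knowledge, the transverse behavior of the VM minimizer has not been determined before.

**Autonomous flow matching.** The minimizer of a time-independent flow matching loss satisfies a stationary equation with a source and a sink. This equation is central to Lee et al. (2026), and Proposition 2.1(i) is its version for chords. Helbling et al. (2026) observe that low-dimensional data reveal the interpolation time, a related geometric effect. The link between mean divergence and entropy balance is classical (Ruelle, 1996).

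**Lyapunov exponents from data.** Difficulties in recovering negative exponents and Jacobians have been observed numerically (Pathak et al., 2017; Ko et al., 2026). Sauer et al. (1998) and Sauer and Yorke (1999) compute biases caused by embedding and by observational noise. Here the state is fully observed without noise. Our lower bound is similar in spirit to the projection theorem of Marstrand (1954). Its proof applies the theory of Yomdin (1987) to Lebesgue-typical orbits, as Burguet (2020) does for another purpose.

### 1.4 Notation

We write $\phi_t$ for the flow of $\dot x=f(x)$ in $\mathbb R^n$, $D$ for the spatial derivative, and $\|\cdot\|$ for the operator norm. With $\operatorname{ad}_fW=DW\,f-Df\,W$, set
$$a=Df\,f,\qquad b=\operatorname{ad}_fa=D^2f(f,f).$$
Lyapunov exponents are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $\Sigma_k=\lambda_1+\dots+\lambda_k$. Positive constants $c,C,h_0$ depend only on $f$ and on the initial density. Comparability up to such constants is denoted by $\asymp$.

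## 2 The velocity matching minimizer

### 2.1 Population objective and problem formulation

**Assumption 1.** The field $f$ is $C^\infty$. The initial condition $X_0$ has a $C^1$ density $\rho_0$, and the forward orbit of its support is bounded.

Cutting off $f$ far from the data, we take it compactly supported. Throughout, $h\le h_0$ with $h_0$ small, and $T=Nh\ge2$ with $N$ an integer.

Let $X_t=\phi_t(X_0)$, with density $\rho_t$. The chord velocity and the chord maps are
$$v=\frac{\phi_h-\mathrm{id}}{h},\qquad \Phi_s=\mathrm{id}+shv,\qquad s\in[0,1].$$
Each $\Phi_s$ is a diffeomorphism. For $t=(k+s)h$, the interpolant is $\tilde X_t=\Phi_s(X_{kh})$, with density $\tilde\rho_t$. The population VM objective for autonomous fields is
$$\mathcal L[\hat f]=\frac1T\int_0^T\mathbb E\,\big|\partial_t\tilde X_t-\hat f(\tilde X_t)\big|^2\,dt .$$

Put $u_t=v\circ\Phi_s^{-1}$, so that $\partial_t\tilde X_t=u_t(\tilde X_t)$. The training density $q$ and the minimizer $g$ of $\mathcal L$ on $\{q>0\}$ are
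$$q=\frac1T\int_0^T\tilde\rho_t\,dt,\qquad g=\frac{\int_0^T\tilde\rho_t\,u_t\,dt}{\int_0^T\tilde\rho_t\,dt}.\tag{1}$$
We compare the learned and the true mean divergences,
$$\mathcal D_{h,T}=\int_{\{q>0\}}q\operatorname{div}g\,dx,\qquad \mathcal D_{0,T}=\frac1T\int_0^T\mathbb E\operatorname{div}f(X_t)\,dt .$$
In the settings below, Liouville's formula gives $\mathcal D_{0,T}\to\Sigma_n$ as $T\to\infty$.

### 2.2 Dissipation identity

**Proposition 2.1 (Dissipation identity).** *Under Assumption 1 the following hold.*

*(i) The field $g$ is $C^1$ on $\{q>0\}$, with $|g-f|\le Ch$ and $\operatorname{div}(qg)=(\rho_0-\rho_T)/T$.*

*(ii) Uniformly in $h$,*
$$\mathcal D_{h,T}=\frac1T\,\mathbb E\log\frac{q(X_0)}{q(X_T)}=-\frac1T\,\mathbb E\log q(X_T)+O\!\left(\frac{\log T}{T}\right).\tag{2}$$

*(iii) For fixed $T$, $\mathcal D_{h,T}\to\mathcal D_{0,T}$ as $h\to0$.*

The proof is in Appendix A. Identity (2) suggests what to expect. Near $X_T$, the data have density about $e^{-\Sigma_nT}$ in a layer of thickness $e^{\lambda_nT}$. The chords spread this layer over a width $h^2$. This lowers the density to about $h^{-2}e^{-\Sigma_{n-1}T}$, in which $\lambda_n$ no longer appears. The proofs must also account for tangent chords and for the overlap of different layers.

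**Remark 1 (Role of the random offset).** If $s$ is fixed, the loss is minimized by $v\circ\Phi_s^{-1}$, whatever the horizon. By Taylor expansion, its $C^1$ distance from $f$ is $O(h)$ for teacher forcing ($s=0$) and $O(h^2)$ for midpoint collocation ($s=1/2$). The field $g$ is a convex combination of the fields $v\circ\Phi_s^{-1}$. The errors of order one found below come from the gradients of the weights in (1).

## 3 Limit cycles

### 3.1 Uniform asymptotics and crossover horizon

**Assumption 2.** The support of $\rho_0$ lies in the basin of a periodic orbit $\Gamma$, of period $\tau$, with exponents $0=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. At each $p\in\Gamma$, the matrix $D\phi_\tau(p)$ has a complex left eigenvector $\ell$, for a multiplier of least modulus, such that
$$(\ell a(p),\ \ell b(p))\ne(0,0).$$

When $\ell$ is transported along $\Gamma$, the time derivative of $\ell a$ is $\ell b$. The condition thus says that the acceleration has only simple zeros in the fastest Floquet mode. In the plane, it says that the curvature of $\Gamma$ has only simple zeros.

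**Theorem 3.1 (Loss of the last exponent).** *Under Assumptions 1 and 2, uniformly in $h\le h_0$ and $T\ge2$,*
$$\mathcal D_{h,T}=\sum_{i=1}^{n-1}\lambda_i-\min\left\{|\lambda_n|,\ \frac{2\log(1/h)}{T}\right\}+O\!\left(\frac{\log T}{T}\right).$$
*In particular, $\mathcal D_{h,T}\to\Sigma_{n-1}$ as $T\to\infty$, for every fixed $h\le h_0$.*

The proof is in Appendix B.1. To leading order, VM retains the correct dissipation up to the horizon
$$T_*=\frac{2\log(1/h)}{|\lambda_n|},$$
and afterwards retains the fraction $T_*/T$ of the last exponent. Halving the step postpones the loss by only $2\log2/|\lambda_n|$ time units.

### 3.2 Bounded hypothesis classes and finite data

The effect need not rely on irregular fields or on infinitely many trajectories. In complex notation, the Stuart–Landau benchmark of Farenga and Manzoni (2026) is
$$\dot z=(1+i)z+(-1+i)|z|^2z .$$
Its limit cycle is the unit circle, where the divergence equals $-2$. As in their Jacobian analysis, let $\mathcal F_B$ be the ball of radius $B$ in $W^{2,\infty}$, here over the disc $|z|\le3$.

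**Proposition 3.2 (A point vortex).** *There is an absolute constant $B_0$ with the following property. Let $B\ge B_0$, let $0<h\le1$ with $h/\pi$ irrational, and fix finitely many initial conditions with $0<|z|\le2$. As $T\to\infty$, any minimizers of the empirical VM loss over $\mathcal F_B$ converge in $C^1(\{\cos h\le|z|\le1\})$ to*
$$g_\infty(z)=\frac{\sin2h}{h}\,\frac{iz}{|z|^2}.$$

The proof is in Appendix B.2. The limit is divergence-free, and all its orbits in the annulus are periodic. On the cycle, its values are accurate to $O(h^2)$, while the trace of its Jacobian is wrong by exactly $2$.

## 4 General attractors

### 4.1 Lyapunov exponents and learned dissipation

We now assume that the data are typical for a physical measure, and that the chords are not confined to an invariant family of hyperplanes.

**Assumption 3.** There is an ergodic invariant probability $\mu$ with exponents $\lambda_1\ge\dots\ge\lambda_n$, where $\lambda_n<0$. For $\rho_0$-almost every $x$, the time averages along the orbit of $x$ converge weakly to $\mu$, and the $i$-th singular value of $D\phi_t(x)$ is $e^{\lambda_it+o(t)}$ for each $i$.

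**Assumption 4.** Let $\mathcal R$ be the open set on which
$$f,\quad b,\quad \operatorname{ad}_fb,\quad \operatorname{ad}_f^2b,\quad\dots$$
span $\mathbb R^n$. For each $\eta>0$ there is a compact $\mathcal K\subset\mathcal R$ with $\mathbb P(X_t\in\mathcal K)\ge1-\eta$ for all large $t$.

Assumption 4 holds if $\rho_t\to\mu$ weakly and $\mu(\mathcal R)=1$.

**Theorem 4.1 (Learned dissipation).** *Under Assumptions 1, 3 and 4, there is a function $\omega$, with $\omega(h)\to0$ as $h\to0$, such that*
$$\sum_{i=1}^{n-1}\min\{\lambda_i,0\}-\omega(h)\le\liminf_{T\to\infty}\mathcal D_{h,T}\le\limsup_{T\to\infty}\mathcal D_{h,T}\le\sum_{i=1}^{n-1}\lambda_i.\tag{3}$$
*If no exponent is positive, or exactly one is negative, then*
$$\lim_{h\to0}\,\limsup_{T\to\infty}\,\Big|\mathcal D_{h,T}-\min\Big\{0,\sum_{i=1}^{n-1}\lambda_i\Big\}\Big|=0.\tag{4}$$
*In particular, (4) always holds when $n\le3$.*

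The proof is in Appendix C.1. Neither sum in (3) involves $\lambda_n$. Up to $\omega(h)$, the lost dissipation lies between $|\lambda_n|-\sum_i\max\{\lambda_i,0\}$ and $|\lambda_n|$.

### 4.2 The Lorenz attractor

**Corollary 4.2 (Total loss of dissipation).** *Let $f$ be the Lorenz field with parameters $(10,28,8/3)$. Let $\rho_0$ be any $C^1$ density with compact support in the basin of its attractor. Then*
$$\lim_{h\to0}\mathcal D_{h,T}=-\frac{41}{3}\quad\text{for every }T\ge2,\qquad\text{whereas}\qquad\lim_{h\to0}\,\limsup_{T\to\infty}|\mathcal D_{h,T}|=0 .$$
*Consequently,*
$$\liminf_{h\to0}\,\liminf_{T\to\infty}\int_{\{q>0\}}\|Dg-Df\|\,q\,dx\ge\frac{41}{9}.$$

The proof is in Appendix C.2. By Remark 1, the corresponding Jacobian error of teacher forcing tends to zero.

## 5 Conclusions

Random collocation spreads the data in one transverse direction. On long trajectories, the VM minimizer therefore loses the strongest contraction of the system. A smaller step delays this only logarithmically on limit cycles, while a fixed offset avoids it.

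The results have three limitations. First, when positive exponents coexist with several negative ones, we obtain only the bounds (3). We also do not know whether $\omega(h)$ can be taken to be zero. Second, $\mathcal D_{h,T}$ is an average over the training distribution. That distribution is stationary for $g$ up to a defect of $L^1$ norm at most $2/T$, but we do not determine the individual exponents of the learned flow. Third, except in Proposition 3.2, we study the unrestricted population minimizer. How closely a finite network follows it near a chaotic attractor remains open.

## A Proofs of Section 2

### A.1 Chord estimates

Define
$$\Theta_s=\Phi_s\circ\phi_{-sh},\qquad Y_z(s,w)=\Phi_s(\phi_wz).$$
Thus $\tilde X_t=\Theta_s(X_t)$ for $t=(k+s)h$, and $Y_z$ parametrizes the surface swept by the chords of one orbit.

**Lemma A.1.** *Uniformly in $s\in[0,1]$, with the remainder measured in $C^1$,*
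$$\Theta_s^{\pm1}=\mathrm{id}\pm\tfrac{h^2}{2}s(1-s)\big(a+O(h)\big),\qquad\tilde\rho_t\asymp\rho_t\circ\Theta_s^{-1}.\tag{5}$$
*At the point $y=Y_z(s,w)$,*
$$\begin{aligned}\partial_sY_z&=hf(y)+h^2\big((\tfrac12-s)a(y)+O(h)\big),\\ \partial_wY_z&=f(y)+\tfrac{h^2}2s(1-s)\big(b(y)+O(h)\big).\end{aligned}\tag{6}$$
*The training density satisfies*
$$Tq\ge c\rho_0^2,\qquad ce^{-CT}\rho_0(X_0)^2\le q(X_T)\le Ce^{CT}.\tag{7}$$
*Finally, for every Borel $F\ge0$ and every $t\ge0$,*
$$\mathbb EF(X_t)\le C\sup_z\int_0^1F(\phi_wz)\,dw.\tag{8}$$

*Proof.*

1. *Expansions.* For a smooth curve $\gamma$, the difference $(1-s)\gamma(0)+s\gamma(h)-\gamma(sh)$ equals $\frac{h^2}2s(1-s)$ times a weighted average of $\ddot\gamma$ over $[0,h]$. Applying this to the flow and its spatial derivatives gives (5).

   Put $m=\phi_{w+sh}z$. Taylor expansion about $m$ gives the first line of (6). The interpolation formula, applied to the velocity of the orbit, gives
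   $$\partial_wY_z=f(m)+\tfrac{h^2}2s(1-s)\big((Da\,f)(m)+O(h)\big).$$
   By (5),
   $$f(y)=f(m)+\tfrac{h^2}2s(1-s)\big((Df\,a)(m)+O(h)\big).$$
   Subtracting gives the second line.

2. *Density bounds.* We have $\|\tilde\rho_t\|_{C^1}\le Ce^{Ct}$ and $\|u_t\|_{C^1}\le C$. Between sampling times,
   $$\partial_t\tilde\rho_t+\operatorname{div}(\tilde\rho_tu_t)=0,\tag{9}$$
   so $|\partial_t\tilde\rho_t|\le Ce^{Ct}$. A nonnegative $L$-Lipschitz function on a unit interval, with endpoint value $\alpha\le L$, has integral at least $\alpha^2/(2L)$. Apply this on $[0,1]$ and $[T-1,T]$, and use $\rho_T(X_T)\ge e^{-CT}\rho_0(X_0)$. This proves (7).

3. *Averaging along the flow.* The function $\bar\rho=\sup_{w\in[0,1]}(\phi_{-w})_\#\rho_0$ is bounded and compactly supported. For each $w\in[0,1]$,
   $$\mathbb EF(X_t)\le\int F(\phi_w\phi_tx)\,\bar\rho(x)\,dx .$$
   Integrating in $w$ gives (8). ∎

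### A.2 Proof of Proposition 2.1

1. *Flux equation.* The density $q$ and the flux $J=T^{-1}\int_0^T\tilde\rho_tu_t\,dt$ are $C^1$ with compact support, and $g=J/q$. Since $|u_t-f|\le Ch$, also $|g-f|\le Ch$. Integrating (9) in time gives $\operatorname{div}J=(\rho_0-\rho_T)/T$.

2. *Identity.* On $\{q>0\}$, the function $q\operatorname{div}g=\operatorname{div}J-g\cdot\nabla q$ is bounded. By (7), $\rho_0$ and $\rho_T$ vanish wherever $q$ does, so $\operatorname{div}J$ has zero integral over $\{q>0\}$. Dominated convergence and integration by parts give
   $$\mathcal D_{h,T}=-\lim_{\varepsilon\downarrow0}\int J\cdot\nabla\log(q+\varepsilon)=\lim_{\varepsilon\downarrow0}\frac1T\int(\rho_0-\rho_T)\log(q+\varepsilon).$$
   As $\rho_0\log\rho_0$ is integrable, (7) allows passage to the limit. Moreover, (7) and Jensen's inequality give
   $$-\log T-C\le\mathbb E\log q(X_0)\le\log\int\rho_0q\le\log\|\rho_0\|_\infty .$$
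   This proves (2).

3. *Vanishing step.* The same computation with $q_0=T^{-1}\int_0^T\rho_t\,dt$ and $J=q_0f$ yields the first identity in (2) for $\mathcal D_{0,T}$. At fixed $T$ we have $q\to q_0$ uniformly, and (7) provides an integrable bound. ∎

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1

Set $\theta_t=\min\{1,e^{\lambda_nt}/h^2\}$. By (2), it suffices to show that
$$\mathbb E\log q(X_T)=-\Sigma_nT+\log\theta_T+O(\log T).\tag{10}$$
By (7), we may assume that $T$ is large.

1. *Linearized flow.* Let $U$ be the closure of the forward orbit of $\operatorname{supp}\rho_0$. Uniformly on $U$, each orbit approaches a solution on $\Gamma$ exponentially fast. Its variational equation is therefore an exponentially decaying perturbation of the periodic one. Floquet theory and Gronwall's lemma give an integer $d$ such that
   $$\det D\phi_t(x)\asymp e^{\Sigma_nt},\qquad\|D\phi_t(x)^{-1}\|\le C(1+t)^de^{-\lambda_nt},\qquad x\in U.\tag{11}$$
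   We enlarge $d$ below when needed.

2. *Lower bound.* Let $y=\phi_Tx$ with $\rho_0(x)>0$, and put $r=c\rho_0(x)\le1$ with $c$ small. For $t\in[T-r,T]$, we have $\rho_0\ge\rho_0(x)/2$ on the ball of radius $r$ about $\phi_{T-t}x$. By (11), the image of this ball under $\phi_t$ contains the ball of radius $crT^{-d}e^{\lambda_nT}$ about $y$.

   By (5), $|\Theta_s^{-1}y-y|\le Ch^2(1-s)$. Hence $\tilde\rho_t(y)\ge c\rho_0(x)e^{-\Sigma_nT}$ whenever $1-s\le\beta:=crT^{-d}\theta_T$. Since $T$ is a sampling time, such times fill at least a fraction $\beta$ of $[T-r,T]$. Therefore
   $$Tq(X_T)\ge c\rho_0(X_0)^3\,T^{-d}\,\theta_T\,e^{-\Sigma_nT},$$
   which gives the lower bound in (10).

3. *A fast coordinate.* We claim that each $p\in\Gamma$ has a flow box $V$ and a smooth function $\xi:V\to\mathbb C$ with $d\xi(f)=0$, $d\xi_p=\ell$, and
   $$|\xi|\le C(1+t)^de^{\lambda_nt}\quad\text{on }V\cap\phi_tU.\tag{12}$$

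   We use the jet argument of Poincaré–Dulac theory. Let $R$ be the return map to a section through $p$, and let $m$ be the multiplier of $\ell$, so that $|m|=e^{\lambda_n\tau}$. Since $m\ne1$, we have $\ell f(p)=0$, and $\ell\,DR(p)=m\ell$ on the section.

   The composition operator $R^*$ acts linearly on the $k$-jets of functions vanishing at $p$. The projection onto $1$-jets is equivariant and surjective, so $\ell$ lifts to a generalized eigenvector. Thus some polynomial $\xi$ with linear part $\ell$ satisfies
   $$(R^*-m)^d\xi(y)=O(|y-p|^{k+1}).$$

   Choose $k$ so large that $|R^jy-p|^{k+1}=O((|m|/2)^j)$ uniformly near $p$. The sequence $m^{-j}\xi(R^jy)$ then has summable $d$-th differences, so $|\xi(R^jy)|\le C(1+j)^d|m|^j$. Extend $\xi$ to be constant along orbits in $V$. An orbit from $U$ makes at least $t/\tau-C$ returns by time $t$, which proves (12).

4. *Probability of meeting the layer.* By (5),
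   $$\xi\circ\Theta_s^{-1}-\xi=-\tfrac{h^2}2s(1-s)\,\alpha_s,\qquad\alpha_s=d\xi(a)+O(h)\ \text{ in }C^1.$$
   The derivative of $d\xi(a)$ along $f$ is $d\xi(b)$. By Assumption 2, after multiplying $\xi$ by a constant, there is a smaller flow box $V'\Subset V$ on which either $|\alpha_s|\ge c$ throughout, or $\operatorname{Re}\alpha_s$ increases along orbits at rate at least $c$. In both cases, an orbit segment of unit duration spends time at most $C\eta$ in $V'\cap\{|\alpha_s|\le\eta\}$. By (8),
   $$\mathbb P\big(X_T\in V',\ |\alpha_s(X_T)|\le\eta\big)\le C\eta .$$

   Finitely many boxes $V'$ cover $\Gamma$, and hence cover $\phi_TU$ for large $T$. If $t\le T$ and $\Theta_s^{-1}X_T\in\phi_tU$, then (12) applies both to this point and to $X_T$. Consequently,
   $$\mathbb P\big(\Theta_s^{-1}X_T\in\phi_tU\big)\le C\min\left\{1,\frac{T^de^{\lambda_nt}}{h^2s(1-s)}\right\}.\tag{13}$$

5. *Upper bound.* By (5) and (11), $\tilde\rho_t(y)\le Ce^{-\Sigma_nt}\,\mathbf 1\{\Theta_s^{-1}y\in\phi_tU\}$. Integrate (13) over each sampling interval, using
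   $$\int_0^1\min\Big\{1,\frac{\eta}{s(1-s)}\Big\}ds\le C\min\{1,\eta\}\big(1+\log^+(1/\eta)\big).$$
   The logarithm here is at most $CT$. Since $\Sigma_n<0$ and $\Sigma_{n-1}\le0$, the function $\theta_te^{-\Sigma_nt}$ is nondecreasing. Hence
   $$\mathbb Eq(X_T)\le CT^{d}\int_0^T\theta_te^{-\Sigma_nt}dt\le CT^{d+1}\theta_Te^{-\Sigma_nT}.$$
   Jensen's inequality completes the proof of (10). ∎

### B.2 Proof of Proposition 3.2

1. *Limiting loss.* The samples of each trajectory are $e^{i(\vartheta_0+2kh)}+o(1)$, so they equidistribute on the circle. By equicontinuity, the empirical losses converge uniformly on $\mathcal F_B$ to $\mathbb E|V-\hat f(Y)|^2$, where
   $$Y=e^{i\vartheta}(1-s+se^{2ih}),\qquad V=e^{i\vartheta}(e^{2ih}-1)/h,$$
   and $\vartheta,s$ are independent and uniform. The support of $Y$ is the stated annulus.

2. *Its minimizer.* Direct computation gives
   $$h\,\overline YV=(2s-1)(1-\cos2h)+i\sin2h .$$
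   The argument of $Y$ is uniform and independent of $s$, while $|Y|$ is invariant under $s\mapsto1-s$. Thus $\mathbb E[2s-1\mid Y]=0$, and $\mathbb E[V\mid Y]=g_\infty(Y)$.

3. *Convergence.* Cutting off $g_\infty$ inside $|z|<1/2$ gives a field whose $W^{2,\infty}$ norm is at most an absolute constant $B_0$. Every minimizer of the limiting loss over $\mathcal F_B$ therefore equals $g_\infty$ on the annulus. The class $\mathcal F_B$ is compact in $C^1$, and every limit point of empirical minimizers minimizes the limiting loss. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

Write $A_T(x)=D\phi_T(x)^{-1}$. For $W\in\{a,b\}$, set
$$\kappa_T^W(x)=\frac{|A_T(x)W(\phi_Tx)|}{\|A_T(x)\|}.$$
We first show that both directions are typically expanded at the maximal rate in backward time.

**Lemma C.1 (Transversality).** *For $W\in\{a,b\}$,*
$$\lim_{\delta\to0}\limsup_{T\to\infty}\mathbb P\big(\kappa^W_T(X_0)<\delta\big)=0.$$

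*Proof.* Fix $\eta\in(0,1)$ and take $\mathcal K$ from Assumption 4. Choose $0<\eta'\le\eta$ with $\phi_u\mathcal K\subset\mathcal R$ for $u\in[0,\eta']$. For $y\in\mathcal K$ and a unit covector $\ell$, put
$$\psi_{y,\ell}(u)=\ell\,D\phi_u(y)^{-1}W(\phi_uy).$$
Its $k$-th derivative is the same expression with $\operatorname{ad}_f^kW$ in place of $W$.

If $\ell f(y)=0$, then $\ell D\phi_u(y)^{-1}$ annihilates $f(\phi_uy)$. The definition of $\mathcal R$ then excludes zeros of infinite order, so $\psi_{y,\ell}$ has finitely many zeros in $[0,\eta']$. Hence
$$\operatorname{Leb}\{u\in[0,\eta']:\ |\psi_{y,\ell}(u)|\le\delta,\ |\ell f(y)|\le\delta\}$$
decreases to zero as $\delta\downarrow0$, for every $(y,\ell)$. This quantity is upper semicontinuous in $(y,\ell)$. By Dini's theorem it is uniformly at most $\eta\eta'$ for small $\delta$.

Given $x$, let $y=\phi_Tx$. A top singular direction of $A_T(x)$ provides a unit $\ell$ with $|A_T(x)w|\ge\|A_T(x)\|\,|\ell w|$ for all $w$. Since $A_T(x)f(y)=f(x)$, we have $\ell f(y)\to0$ almost surely. The chain rule gives
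$$A_T(\phi_ux)=D\phi_u(x)\,A_T(x)\,D\phi_u(y)^{-1},$$
and so $\kappa_T^W(\phi_ux)\ge c|\psi_{y,\ell}(u)|$. For an independent $u$, uniform on $[0,\eta']$, it follows that
$$\mathbb P\big(\kappa_T^W(\phi_uX_0)<c\delta\big)\le2\eta+o(1).$$
Finally, the laws of $\phi_uX_0$ and $X_0$ differ by at most $C\eta$ in total variation. ∎

**Good trajectories.** By Lemma C.1,
$$\omega_0(h):=\limsup_{T\to\infty}\mathbb P\big(\min\{\kappa_T^a,\kappa_T^b\}(X_0)<\sqrt h\big)\longrightarrow0\quad\text{as }h\to0 .$$
Fix $h$ and $0<\varepsilon<\min\{1,|\lambda_n|/3\}$. Put $M=e^{\varepsilon T}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We write $\alpha\lessapprox\beta$ if $\alpha\le M^C\beta$ for all large $T$. The threshold on $T$ may depend on $h$ and $\varepsilon$, but the exponent $C$ does not.

By Ruelle (1979, Proposition 1.3), convergence of the singular value exponents provides an orthonormal basis whose vectors grow at the rates $\lambda_i$. Let $Q_0$ be its matrix, and put
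$$Q_t=D\phi_t(x)\,Q_0\,e^{-t\Lambda}.$$
The norm and the absolute determinant of $Q_t$ are $e^{o(t)}$, and hence so is $\|Q_t^{-1}\|$.

By Egorov's theorem there is a set $G_0$, of probability at least $1-\varepsilon$, on which $\rho_0$ is bounded below, time averages converge uniformly, and
$$\|Q_t^{\pm1}\|\le M\qquad(0\le t\le T)$$
for all large $T$. Define
$$G=G_0\cap\{\kappa_T^a\ge\sqrt h,\ \kappa_T^b\ge\sqrt h\},\qquad p=\rho_T\mathbf 1_{\phi_TG}.$$
On $G_0$ we have
$$\|A_T\|\ge M^{-1}e^{-\lambda_nT},\qquad M^{-n}\le e^{-\Sigma_nT}\det D\phi_T\le M^n .$$
In particular, $p\lessapprox e^{-\Sigma_nT}$.

By (7), an event of probability $\pi$ contributes at most $C\pi+o(1)$ in absolute value to $T^{-1}\mathbb E\log q(X_T)$. This will handle all exceptional events.

**Covering and length estimates.** Let
$$d_T(y,y')=\max_{0\le k\le N}|\phi_{-kh}y-\phi_{-kh}y'|.$$
We use the following form of Yomdin's theorem (Yomdin, 1987; Gromov, 1987). It applies because $\phi_{-h}$ can be viewed as a $C^\infty$ map of a torus.

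> There is $\delta=\delta(h,\varepsilon)>0$ with the following property. Consider a family of curves $\gamma:[0,1]\to\mathbb R^n$ whose derivatives of each positive order are uniformly bounded. For large $T$, the length of $\phi_{-T}\circ\gamma$, restricted to the parameters at which $\gamma$ lies in any given closed $d_T$-ball of radius $\delta$, is at most $e^{\varepsilon T}$.

Call a parameter $s$ *transverse* for $\gamma$ if $\gamma(s)=\phi_Tx$ with $x\in G$, and
$$|A_T(x)\gamma'(s)|\ge h^3\|A_T(x)\|.$$

**Lemma C.2.** *(i) For each curve in such a family and each $d_T$-ball of radius $\delta$, the integral of $p\circ\gamma$ over the transverse parameters mapped into the ball is $\lessapprox e^{-\Sigma_{n-1}T}$.*

*(ii) With $H=\sum_i\max\{\lambda_i,0\}$, the set $\phi_TG_0$ is covered by $\lessapprox e^{HT}$ such balls.*

*Proof.* At transverse parameters, the speed of $\phi_{-T}\circ\gamma$ is $\gtrapprox e^{-\lambda_nT}$. By Yomdin's theorem, those mapped into the ball have measure $\lessapprox e^{\lambda_nT}$. Multiplying by the bound on $p$ gives (i).

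For (ii), take maximal $\delta$-separated subsets of $\phi_TG_0$ and pull them back to $G_0$. Misiurewicz's construction (Walters, 1982, proof of Theorem 8.6) yields a $\phi_h$-invariant limit $\nu$ of their averaged orbit measures, whose entropy is at least their upper exponential growth rate per step.

Uniform convergence of time averages on $G_0$ gives $h^{-1}\int_0^h(\phi_t)_\#\nu\,dt=\mu$. The measures in this integral are isomorphic for $\phi_h$, and the entropy of an average of invariant measures is the average of their entropies. Hence $\nu$ and $\mu$ have the same entropy for $\phi_h$. By the inequality of Ruelle (1978), this entropy is at most $hH$. ∎

**Nearby orbits.** For $x\in G_0$, write any other orbit as $\phi_t(x)+Q_t\zeta(t)$. Then
$$\dot\zeta=\Lambda\zeta+\mathcal N_t(\zeta),\qquad\mathcal N_t(0)=0,\qquad\|D\mathcal N_t(\zeta)\|\le CM^3|\zeta|.\tag{14}$$
Say that the endpoint of this orbit *follows* $x$ if $\sup_{[0,T]}|\zeta|\le M^{-4}$.

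**Lemma C.3.** *For large $T$, uniformly in $x\in G_0$, the following hold.*

*(i) If $z$ follows $x$ and $|z'-z|\le M^{-6}e^{\lambda_nT}$, then $d_T(z',\phi_Tx)\le2M^{-3}$ and $\rho_T(z')\gtrapprox e^{-\Sigma_nT}$.*

*(ii) Suppose $\lambda_{n-1}\ge0$. There is a continuous function $\Psi$ on $\{\beta\in\mathbb R^{n-1}:|\beta|\le M^{-4}/2\}$, with $|\Psi(\beta)|\le CTM^3|\beta|^2$, such that $\phi_Tx+Q_T(\beta,\Psi(\beta))$ follows $x$.*

*Proof.* (i) Let $\zeta,\zeta'$ correspond to $z,z'$. Going backward from $T$, as long as $|\zeta'|\le2M^{-4}$, Gronwall's lemma gives
$$|\zeta'(t)-\zeta(t)|\le M^{-5}e^{\lambda_nT}e^{(|\lambda_n|+C/M)(T-t)}\le2M^{-5}.$$
The bound therefore persists on $[0,T]$, and the orbit of $z'$ stays within $2M^{-3}$ of that of $x$. Their initial densities differ by $O(M^{-3})$, and the logarithms of their Jacobian determinants differ by $O(TM^{-3})$. This gives the density bound.

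(ii) Solve (14) with $(\zeta_1,\dots,\zeta_{n-1})(T)=\beta$ and $\zeta_n(0)=0$, through the equations
$$\begin{aligned}\zeta_i(t)&=e^{\lambda_i(t-T)}\beta_i-\int_t^Te^{\lambda_i(t-u)}\mathcal N_u(\zeta(u))_i\,du\qquad(i<n),\\ \zeta_n(t)&=\int_0^te^{\lambda_n(t-u)}\mathcal N_u(\zeta(u))_n\,du .\end{aligned}$$
All the exponentials are at most one. On $\{\sup|\zeta|\le M^{-4}\}$, the right-hand side is thus a contraction with constant $CT/M=o(1)$. Its fixed point depends continuously on $\beta$ and satisfies $\sup|\zeta|\le2|\beta|$. Take $\Psi(\beta)=\zeta_n(T)$. ∎

*Proof of Theorem 4.1.*

1. *Lower bound in (3).* By (1) and (8),
   $$\mathbb E\big[q(X_T)\mathbf 1_G(X_0)\big]=\frac1N\sum_{k=0}^{N-1}\int_0^1\mathbb E\,p(\Phi_sX_{kh})\,ds\le C\sup_z\int_0^1\!\!\int_0^1p(Y_z(s,w))\,ds\,dw .$$
   Suppose $Y_z(s,w)=\phi_Tx$ with $x\in G$. Since $A_Tf(\phi_Tx)=f(x)$ is bounded, (6) gives
   $$\begin{aligned}|A_T\partial_sY_z|&\ge h^2\big(\tfrac14\sqrt h-Ch\big)\|A_T\|-C&&\text{if }|s-\tfrac12|\ge\tfrac14,\\ |A_T\partial_wY_z|&\ge\tfrac3{32}h^2\big(\sqrt h-Ch\big)\|A_T\|-C&&\text{if }|s-\tfrac12|\le\tfrac14 .\end{aligned}$$
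   Both lower bounds exceed $h^3\|A_T\|$ for $h\le h_0$ and large $T$. Integrate first in $s$ on the first region, and first in $w$ on the second. Lemma C.2 bounds the double integral by $\lessapprox e^{(H-\Sigma_{n-1})T}$.

   By Markov's inequality, $q(X_T)\lessapprox e^{(H-\Sigma_{n-1})T}$ outside an event of probability at most $\varepsilon+\omega_0(h)+o(1)$. Using (2) and letting $\varepsilon\to0$,
   $$\liminf_{T\to\infty}\mathcal D_{h,T}\ge\Sigma_{n-1}-H-C\omega_0(h).$$
   This is the required bound, with $\omega=C\omega_0$.

2. *Upper bound in (3).* Put $\mathsf e(y)=y-\phi_{-h}y$, so that $\tilde X_{T-\sigma h}=X_T-\sigma\mathsf e(X_T)$ for $\sigma\in[0,1]$. Define
   $$\gamma_y(\sigma)=(\mathrm{id}-\sigma\mathsf e)^{-1}(y)=y+\sigma\mathsf e(y)+O(\sigma^2).$$
   These curves have bounded speed. Keeping only the last chord in (1) gives
   $$q(y)\ge\frac{ch}{T}\int_0^1\rho_T(\gamma_y(\sigma))\,d\sigma.\tag{15}$$
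   For $y\in\phi_TG_0$, apply Lemma C.3(i) with $z=y$ to the parameters $\sigma\le cM^{-6}e^{\lambda_nT}$. This yields $q(y)\gtrapprox e^{-\Sigma_{n-1}T}$. Use (2) and let $\varepsilon\to0$.

3. *Counting layers.* In this step and the next, assume $\lambda_{n-1}\ge0$. Let $\chi_\sigma$ be the flow of $\mathsf e$, put $r=M^{-7}$, and set
   $$E=\Big\{y:\int_0^rp(\chi_\sigma y)\,d\sigma\le r^2\Big\}.$$
   For every $y$ we have $\int_0^r(p\mathbf 1_E)(\chi_\sigma y)\,d\sigma\le r^2$. To see this, apply the definition of $E$ at visiting times that decrease to the first entrance time. Integrating over a fixed large ball gives $\int_Ep\le Cr$.

   Fix $y\in\phi_TG\setminus E$. Since $\mathsf e=hf-\frac{h^2}2(a+O(h))$, the curve $\sigma\mapsto\chi_\sigma y$ is transverse wherever it meets $\phi_TG$. Among these intersection points with $\sigma\le r$, choose a maximal $\delta$-separated family for $d_T$, say $y_j=\chi_{\sigma_j}y$ for $j=1,\dots,L$. Lemma C.2(i) gives $r^2\lessapprox Le^{-\Sigma_{n-1}T}$, that is,
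   $$L\gtrapprox e^{\Sigma_{n-1}T}.\tag{16}$$

4. *Crossing the layers.* Use the coordinates attached to $x_j=\phi_{-T}y_j$, and put $w=Q_T^{-1}\mathsf e(y_j)$, so that $|w|\le CM$. Transversality and $\lambda_{n-1}\ge0$ give
   $$h^3M^{-1}e^{-\lambda_nT}\le|e^{-T\Lambda}w|\le e^{-\lambda_nT}|w_n|+CM .$$
   Hence $|w_n|\ge h^3/(2M)$ for large $T$. For $0\le\sigma\le2\sigma_j$,
   $$(\beta(\sigma),\eta(\sigma)):=Q_T^{-1}(\gamma_y(\sigma)-y_j)=(\sigma-\sigma_j)w+O(M\sigma_j^2),$$
   and $\beta(\sigma)\in\mathbb R^{n-1}$ lies in the domain of $\Psi$.

   At $\sigma=0$ and $\sigma=2\sigma_j$, the continuous function $\eta-\Psi(\beta)$ equals $\mp\sigma_jw_n+O(TM^5\sigma_j^2)$. As $\sigma_j\le M^{-7}$, it has a zero $\sigma_j'\in[0,2\sigma_j]$. By Lemma C.3(ii), $\gamma_y(\sigma_j')$ follows $x_j$.

   On the interval of length $cM^{-6}e^{\lambda_nT}$ starting at $\sigma_j'$, Lemma C.3(i) gives
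   $$\rho_T(\gamma_y(\sigma))\gtrapprox e^{-\Sigma_nT},\qquad d_T(\gamma_y(\sigma),y_j)<\delta/2 .$$
   By separation, these $L$ intervals are disjoint. Now (15) and (16) yield
   $$q(y)\gtrapprox Le^{-\Sigma_{n-1}T}\gtrapprox1 .$$
   The excluded endpoints have probability at most $\varepsilon+\omega_0(h)+o(1)$. Using (2) and letting $\varepsilon\to0$, we obtain $\limsup_T\mathcal D_{h,T}\le C\omega_0(h)$.

5. *Conclusion.* If no exponent is positive, the two sums in (3) coincide. If exactly one is negative, combine Steps 1 and 4. This proves (4).

   Finally, $\mu$ is the weak limit of the time averages of $\rho_t$, so Assumption 4 gives $\mu(\mathcal R)=1$. The set $\mathcal R$ contains no equilibrium, so the flow direction carries a zero exponent. For $n\le3$, one of the two cases must therefore occur. ∎

### C.2 Proof of Corollary 4.2

We use the following known properties of the Lorenz attractor $\mathcal A$, whose existence and singular hyperbolicity were established by Tucker (2002).

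- **(L1)** There is an ergodic physical measure $\mu$ with support $\mathcal A$ and exponents $\lambda_1>\lambda_2=0>\lambda_3$. Time averages converge to $\mu$ for Lebesgue-almost every point of the basin. The strong stable direction extends to a continuous, invariant, uniformly contracted line field $E^s$ near $\mathcal A$ (Araújo et al., 2009, Theorems B and C and Section 2.1).
- **(L2)** The attractor is the homoclinic class of a hyperbolic periodic orbit (Arroyo and Pujals, 2007).
- **(L3)** The measure $\mu$ is mixing (Luzzatto et al., 2005).
- **(L4)** The strong stable foliation near $\mathcal A$ is $C^1$ (Araújo and Melbourne, 2017). In the construction of $\mu$, collapsing its leaves gives the suspension of a piecewise expanding interval map, and $\mu$ projects to the unique absolutely continuous invariant probability $\bar\mu$ (Araújo et al., 2009, Sections 5–7). As usual for such maps, Lebesgue-almost every orbit eventually stays where the invariant density is positive.

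The verification has four steps.

1. *Assumption 3.* Let $x$ be near $\mathcal A$, with time averages converging to $\mu$. By subadditivity, the upper growth rate of the first singular value of $D\phi_t(x)$ is at most $\lambda_1$.

   The orbit does not converge to an equilibrium, so $f(x)\notin E^s_x$. The maps $D\phi_t(x)$ are bounded on the plane $E^s_x\oplus\mathbb Rf(x)$, so the upper rate of the second singular value is at most $0$. The contraction rate on $E^s$ is the time average of a continuous function, so the upper rate of the third is at most $\lambda_3$.

   The product of the three singular values is $e^{-41t/3}=e^{\Sigma_3t}$. All three rates therefore exist and equal these bounds.

2. *Convergence of $\rho_t$.* Fix $\eta>0$. By (L4), for large $t_0$, the measure $\rho_{t_0}$ projects, after removal of mass at most $\eta$, to a measure of the form $\psi\bar\mu$. Extend $\psi$ to be constant on stable leaves. Then $\psi\mu$ has the same projection.

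   Since leaves are contracted, the push-forwards of these two measures are weakly asymptotic. By (L3), those of $\psi\mu$ converge to $(\int\psi\,d\mu)\,\mu$. As $\eta$ is arbitrary, $\rho_t\to\mu$ weakly.

3. *Assumption 4.* For the Lorenz field, $b=(0,-2f_1f_3,2f_1f_2)$. At the point $(0,1,0)$,
   $$f=(10,-1,0),\qquad b=(0,0,-20),\qquad\operatorname{ad}_fb=\big(0,-200,\,5840-\tfrac{160}3\big).$$
   The polynomial $P=\det(f,b,\operatorname{ad}_fb)$ equals $-40000$ there, so it is not identically zero.

   By (L2), $\mathcal A$ contains a periodic orbit with a transverse homoclinic orbit. Being an attractor, it also contains the two-dimensional unstable manifold of that periodic orbit. By the inclination lemma, infinitely many disjoint discs in this manifold accumulate, in the $C^1$ topology, on one such disc. A nonempty open family of lines therefore meets $\mathcal A$ in infinitely many points each. If $P$ vanished on $\mathcal A$, it would vanish on all these lines, and hence identically. Thus $\mathcal R\cap\mathcal A\ne\emptyset$.

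   By analyticity, a point $y\in\mathcal A$ lies outside $\mathcal R$ exactly when some nonzero covector annihilates $f(y)$ and $D\phi_u(y)^{-1}b(\phi_uy)$ for every real $u$. This condition is flow invariant. Hence $\mathcal R\cap\mathcal A$ is invariant, relatively open and nonempty, and (L1) gives $\mu(\mathcal R)=1$. Together with Step 2, this proves Assumption 4.

4. *Conclusion.* We have $\Sigma_2=\lambda_1>0$ and $\operatorname{div}f=-41/3$. The two limits follow from Proposition 2.1(iii) and Theorem 4.1. The Jacobian bound follows from $|\operatorname{div}g-\operatorname{div}f|\le3\|Dg-Df\|$. ∎
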